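# A Near-Optimal Link Scheduler for Node-Exclusive Wireless Networks with Gaussian Multiple Access and Broadcast Channels and Small Per-Link Loads

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple Access Channels (MAC) and Broadcast Channels (BC) enlarge the stability region of a wireless network, but they turn scheduling from a matching problem into a hard packing problem. We show that this difficulty vanishes as the traffic of each link becomes a small fraction $\delta$ of that link's capacity, even when the nodes are close to saturation. We assume node-exclusive interference, single-hop traffic, and that any links entering or leaving a node may form a Gaussian MAC or BC. Our scheduler is centralized and randomized, and has polynomial running time and backlog. With single antennas and no limit on the number of users per channel, it supports all such traffic within a fraction $1-O(1/\log(1/\delta))$ of the stability region. This order of loss is optimal unless RP = NP. For multiple antennas, the loss also tends to zero with $\delta$ when the numbers of antennas and of users per channel are bounded. In both models, the same scheduler supports a fraction $1/2-\epsilon$ of the region for arbitrary per-link loads.

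## I. INTRODUCTION

Superposition coding and successive decoding let a node serve several neighbors at once. This paper asks how much of the resulting throughput can be obtained by a scheduler of polynomial complexity.

For point-to-point links under node-exclusive interference, the answer is known. Maximum weight scheduling is throughput optimal [1], and the schedules are matchings, which can be optimized in polynomial time [2]. Greedy matching guarantees half of the stability region [3], and local pooling describes when it does better [4], [5].

Sridharan, Koksal and Uysal-Biyikoglu [6] added two-user Gaussian MACs and BCs to this problem. They bounded the efficiency of a greedy scheduler, MGMW, by multiuser local pooling factors, and established optimality for certain trees and rates. They also showed that giving MGMW the whole rate region of each channel can lower its efficiency ratio, even on four edges. This leaves open whether another efficient scheduler can use those regions fully on general graphs. Randomized search [7] attains stability with little work per slot, but it does not guarantee polynomial backlog [8].

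We answer the question for *light* traffic, in which each edge carries at most a fraction $\delta$ of its point-to-point capacity. A node with many neighbors may still be fully loaded. We show that the stability region is then asymptotically described by one time constraint per node, and is approached by solving a linear program and rounding it with one bipartite matching. For single-antenna Gaussian channels, the worst-case loss is $\Theta(1/\log(1/\delta))$, whatever the topology, the channel gains and the number of users. The lower bound is unconditional for the node constraints, and holds for all polynomial-time schedulers unless RP = NP. For point-to-point links, by comparison, Edmonds' theorem [9] gives a loss of $O(\delta)$.

The closest general results do not give this. The hypergraph matching theorems of Pippenger and Spencer [10] and Kahn [11] need hyperedges of bounded size and small load on *every* pair of nodes. Here a channel may have unboundedly many users, and two users may always be scheduled together. Feige's rounding [12] handles general rate regions when the roles of the nodes are fixed, but guarantees only $1-1/e$. Matchings solve the association problem in massive MIMO models where a user's rate does not depend on its partners [13], and they appear within local optimization methods for uplink scheduling [14].

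Our main observation is that users of a Gaussian channel can be exchanged. A node can fix how its channel will be divided before it learns which neighbors are available. We use the layered view of Gaussian channels [15], the rounding of jobs into unit slots by Shmoys and Tardos [16], and, for arbitrary traffic, the rounding of Kleinberg and Tardos [17].

Section II gives the model and Section III the scheduler. Section IV gives the converse, and Section V treats multiple antennas. Proofs are in the appendices.

## II. SYSTEM MODEL

The network is a directed graph $(\mathcal V,\mathcal E)$ with $n$ nodes and no loops or parallel edges. Edge $l$ has signal-to-noise ratio $P_l>0$ and capacity $c_l=\ln(1+P_l)$.

A *star* consists of a *hub* and a set of edges that either all enter the hub (a MAC) or all leave it (a BC). The other endpoints are its *terminals*. Any such set of edges is allowed. The MAC region is given by $\sum_{l\in S}r_l\le\ln(1+\sum_{l\in S}P_l)$ for all subsets $S$ of the star. The BC region is the superposition coding region [18] with unit power and noise levels $1/P_l$.

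A *configuration* is a star with a rate vector from its region. A *schedule* is a set of configurations with no node in common. The stability region $\Lambda$ is the convex hull of the rate vectors of schedules [1].

Suppose that configurations are given nonnegative weights. The *load* of a node is the total weight of the configurations containing it. The *node-load region* $\mathcal N$ consists of the weighted sums of rate vectors for which every load is at most one. It is convex and closed under decreasing rates, and $\Lambda\subseteq\mathcal N$.

Traffic is single-hop. Arrivals $A(t)$ are i.i.d. over slots with mean $\lambda$, and
$$Q(t+1)=(Q(t)-r(t))^++A(t),\qquad Q(0)=0.$$
Put $\Gamma=\sum_l(1+\mathbb E A_l^2/c_l^2)$, which we assume finite.

**Definition 1.** The vector $\lambda$ is *$\delta$-light* if $\lambda_l\le\delta c_l$ for every $l$. A scheduler *supports* $\lambda$ if, for every $T$,
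$$\frac1T\sum_{t<T}\sum_l \mathbb E\,Q_l(t)/c_l$$
is at most a fixed polynomial in $\Gamma$ and the size of the network description.

A polynomial-time scheduler computes its first $T$ slots in time polynomial in $T$ and that size. The polynomials may depend on fixed parameters such as $\delta$. We ignore numerical errors in evaluating logarithms and solving convex programs. Throughout, $\epsilon$ is sufficiently small, $1/\epsilon$ is an integer, $\beta=e^\epsilon$, and the constants in $O(\cdot)$ are absolute.

## III. RANDOMIZED PORT MATCHING (RPM) ALGORITHM

A *table* at a hub is a set of *ports*, all for a MAC or all for a BC. Each port admits certain edges at specified rates. Every assignment of distinct admitted edges to distinct ports must yield a configuration. Port $s$ also makes *offers* $o(l,s)\ge0$ to its admitted edges, with $\sum_l o(l,s)\le1$. Ports are either *ordinary* or *reserved*, and reserved ports occur only in MAC tables.

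**Definition 2.** A *plan* consists of weighted tables at each node and numbers $b_l\ge0$ such that, in every table and for every edge $l$:

(P1) the ordinary ports offer $l$ at most $\epsilon^3$ in total;

(P2) the reserved ports offer $l$ at most $b_l$ in total and at most $\epsilon^2b_l$ each.

The plan's *rate* on $l$ is the sum, over tables and ports, of weight times offer times rate. The *load* of $u$ is the total weight of its own tables plus its *terminal load*. The latter is the weighted sum of all ordinary offers to edges with terminal $u$, plus the sum of $b_l$ over the edges leaving $u$.

RPM has parameters $\epsilon$ and $\rho=3\delta$. It uses discretized configurations, called *columns*, which are defined in Appendix B. In each slot it sets $q_l=Q_l/c_l^2$ and proceeds as follows.

1. Choose column weights to maximize $q\cdot\mu$, where $\mu$ is the total rate vector, subject to loads at most one and $\mu\le\rho c$.
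2. Convert the solution to a plan with loads at most $1+22\epsilon$.
3. Let $\kappa=1+23\epsilon$. Each node independently draws one of its tables, with probability equal to the table's weight divided by $\kappa$. A node that draws none is a terminal.
4. Find a matching of terminals to drawn ports that maximizes $q\cdot r$.
5. Solve the program of Step 1 without the constraint $\mu\le\rho c$. Give each column an independent exponential clock whose rate is its weight. Each node picks the earliest column containing it, and an edge of a column is served if both its ends pick that column. Use this schedule if it has larger $q\cdot r$ than that of Step 4.

The scheduler does not need to know $\lambda$.

### A. Performance Characterization of RPM

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every sufficiently small $\delta$ and a suitable $\epsilon$, RPM runs in polynomial time and, in every network of Section II, supports every $\delta$-light vector*
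$$\lambda\in\Big(1-\frac{C}{\ln(1/\delta)}\Big)\mathcal N .$$
*In particular, all these vectors lie in $\Lambda$. If only BC stars are allowed, both for the scheduler and in $\mathcal N$, the factor improves to $1-C\delta^{1/12}$.*

**Theorem 2.** *In every network of Section II, RPM also supports every $\lambda\in(1/2-O(\epsilon))\mathcal N$, whether or not it is light.*

*Proof:* Both theorems are derived in Appendix A from the following three lemmas. ∎

**Lemma 1.** *For a plan with rate vector $\nu$ and loads at most $\kappa-\epsilon$, Steps 3 and 4 give $\mathbb E[q\cdot r]\ge(1-4\epsilon)\kappa^{-2}\,q\cdot\nu$.*

**Lemma 2.** *The programs of Steps 1 and 5 can be solved in polynomial time. Their values are at least $1-O(\epsilon)$ times the maximum of $q\cdot\mu$ over $\{\mu\in\mathcal N:\mu\le\rho c\}$ and over $\mathcal N$, respectively. The columns of Step 5 are configurations.*

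**Lemma 3.** *Suppose that $\rho\le e^{-2/\epsilon}$, or that only BC stars are allowed and $\rho\le\epsilon^{12}$. Then Step 2 can be carried out in polynomial time, with plan rate at least $(1-O(\epsilon))\mu$.*

Lemma 3 is the main step. Lightness usually makes an edge active only rarely, so its offers can be made small. A MAC user, however, may have to transmit for a long time at a very low rate in order to deliver enough energy. Reserved ports serve these users, and they cause the logarithmic loss.

## IV. LIMITS ON PERFORMANCE

The logarithmic loss is unavoidable.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every sufficiently small $\delta$, the following hold for networks of Section II with all $P_l=1$.*

*(i) Some network has a $\delta$-light vector in $(1-c/\ln(1/\delta))\mathcal N$ that is outside $\Lambda$.*

*(ii) Unless RP = NP, no randomized polynomial-time scheduler supports every $\delta$-light $\lambda\in(1-c/\ln(1/\delta))\Lambda$ in every network, even if it knows $\lambda$.*

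*Proof:* See Appendix D. ∎

The model of [6] can also prescribe which pairs of edges may be combined. The next example shows why we do not allow such restrictions.

**Example 1.** For even $g$, take $3g/2$ receivers and $g$ triples of transmitters. Join every transmitter to every receiver with signal-to-noise ratio $P$. Suppose that the only multiuser links are MACs formed by two members of one triple.

If each receiver divides its time equally among the $3g$ pairs, all loads are one. The rate vector is $2/(3g)$-light, and its sum is $(3g/2)\ln(1+2P)$. A schedule contains at most one pair from each triple, so its sum rate is at most $g\ln(1+2P)+(g/2)\ln(1+P)$. The ratio tends to $5/6$ as $P\to0$, for every $g$. Lightness alone therefore does not make the node constraints tight.

## V. USING MULTIPLE ANTENNAS

Now let every node have at most $M$ antennas and every star at most $d$ edges. Any set of at most $d$ incoming edges, or at most $d$ outgoing edges, is allowed. The case $M=1$, $d=2$ gives the two-user channels of [6].

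Edge $l$ has channel matrix $H_l$ and point-to-point capacity $c_l$, with unit power and noise. A rate vector is feasible for a star exactly when
$$\sum_{l\in S}r_l\le f(S):=\ln\det\Big(I+\sum_{l\in S}A_l\Big)\quad\text{for all }S, \tag{1}$$
for some matrices $A_l$ of the following form. For a MAC, $A_l=H_lK_lH_l^*$ with $K_l\succeq0$ and $\operatorname{tr}K_l\le1$. For a BC, duality [19], [20] gives $A_l=H_l^*K_lH_l$ with $K_l\succeq0$ and $\sum_l\operatorname{tr}K_l\le1$. The regions $\Lambda$ and $\mathcal N$ are defined as before.

**Theorem 4.** *For all $d$, $M$ and small $\epsilon$, there is $\delta>0$ such that RPM, with the columns and tables of Appendix E, runs in polynomial time and supports every $\delta$-light $\lambda\in(1-O(\epsilon))\mathcal N$ in every such network. It also supports every $\lambda\in(1/2-O(\epsilon))\mathcal N$.*

*Proof:* See Appendix E. ∎

The number $\delta$ does not depend on the channel matrices. This uniformity comes from the next lemma, which is in the spirit of Lovász's theorem on pairs of subspaces [21] and of the excellent sets of Malliaris and Shelah [22].

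**Lemma 4 (exchange).** *For all $d,M,\epsilon,N$ there is $K_0$ with the following property. Consider any $K_0$ configurations at one hub, all MACs or all BCs, each with $k\le d$ numbered users of positive rate. Then $N$ of them can be selected so that taking user $i$ from the $t_i$-th selected configuration, for any distinct $t_1,\dots,t_k$, gives a feasible rate vector after division by $(1+\epsilon)^2$. Repeated edges are regarded here as different users.*

## VI. CONCLUSIONS

Under node-exclusive interference and light single-hop traffic, Gaussian multiuser links can be scheduled almost optimally in polynomial time. For single antennas we determined the order of the loss. The results are asymptotic, the constants are large, and the scheduler is centralized. We have not determined the best efficiency for arbitrary traffic, nor treated multiple antennas with unboundedly many users per channel.

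## APPENDIX A: PROOFS OF LEMMA 1 AND THEOREMS 1 AND 2

*Proof of Lemma 1:* Let $T_u$ indicate that $u$ is a terminal, and let $z_u=\mathbb E T_u$. By the load bound, $\kappa z_u$ is at least $\epsilon$ plus the terminal load of $u$. For a drawn port $s$ and an edge $l$ with terminal $u$, put
$$\xi(l,s)=o(l,s)\,T_u/(\kappa z_u).$$
By (P1) and (P2), each $\xi(l,s)$ is at most $\epsilon^2$. Also, the ordinary ports of one table contribute at most $\epsilon^2$ in total to any one terminal. Let $Y_s$ and $Z_u$ be the sums of $\xi$ at port $s$ and at terminal $u$.

Condition on the table drawn by the hub $v$ of $s$, and on $T_u=1$. Then $Y_s$ equals $\xi(l,s)$ plus independent terms in $[0,\epsilon^2]$ whose means sum to at most one. Their variances sum to at most $\epsilon^2$, so $\mathbb E(Y_s-1)^+\le\epsilon^2+\epsilon$.

Similarly, $Z_u$ is bounded by the sum of three parts: the constant $\sum_{l\text{ leaving }u}b_l/(\kappa z_u)$, the ordinary contribution of $v$, and independent terms in $[0,\epsilon^2]$ from the other hubs. The constant and the means of these last terms sum to at most one. Hence $\mathbb E(Z_u-1)^+\le\epsilon^2+\epsilon$ as well.

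The numbers $\xi(l,s)/\max(1,Y_s,Z_u)$ form a fractional bipartite matching, and they are at least $\xi(l,s)\,(1-(Y_s-1)^+-(Z_u-1)^+)$. Its expected weight is therefore at least $(1-4\epsilon)\kappa^{-2}q\cdot\nu$. A maximum weight matching is at least as heavy. ∎

*Proof of Theorem 1:* Take $1/\epsilon=\lfloor\frac12\ln(1/\rho)\rfloor$, or $1/\epsilon=\lfloor\rho^{-1/12}\rfloor$ in the BC case. Lemmas 1–3 give a constant $C_1$ such that
$$\mathbb E[q\cdot r\mid Q]\ge(1-C_1\epsilon)\,q\cdot\mu\quad\text{for all }\mu\in\mathcal N\text{ with }\mu\le\rho c .$$
Let $\lambda\in(1-(C_1+1)\epsilon)\mathcal N$ be $\delta$-light, and put $\zeta=\epsilon\delta/|\mathcal E|$. Since $c/|\mathcal E|\in\mathcal N$, the vector $\mu=(\lambda+\zeta c)/(1-C_1\epsilon)$ lies in $\mathcal N$ and satisfies $\mu\le\rho c$. The conditional drift of $\sum_lQ_l^2/c_l^2$ is thus at most
$$\Gamma+2\,q\cdot(\lambda-\mathbb E[r\mid Q])\le\Gamma-2\zeta\sum_lQ_l/c_l .$$
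Summing over slots bounds the average in Definition 1 by $\Gamma/(2\zeta)$. ∎

*Proof of Theorem 2:* The columns containing either end of an edge have total weight at most two. In Step 5, a column of weight $x$ is therefore picked by both ends of any one of its edges with probability at least $x/2$. By Lemma 2, $\mathbb E[q\cdot r\mid Q]\ge(1/2-O(\epsilon))\max_{\mu\in\mathcal N}q\cdot\mu$. The same drift argument applies. ∎

## APPENDIX B: PROOF OF LEMMA 2

We describe both channels by *layers*, which are intervals of $[0,\infty)$.

**MAC layers.** Define the *deadline*
$$D_l(r)=\ln\frac{P_l}{1-e^{-r}} .$$
Edge $l$ may use $[s,s+r]$ at rate $r$ if $s+r\le D_l(r)$, that is, if $e^{s+r}-e^s\le P_l$. Disjoint layers for distinct edges are feasible, because $\sum_{S}P_l$ is at least the integral of $e^h$ over their union, which is at least $\exp(\sum_Sr_l)-1$. Every corner point of the MAC region has this form, with the layers stacked from zero.

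**BC layers.** Edge $l$ receives rate $\int_I g_l$ from layer $I$, where $g_l(h)=P_l/(P_l+e^h)$. The layer $[s,t]$ represents power $e^{-s}-e^{-t}$ with interference $e^{-t}$. The BC region is obtained from disjoint layers placed in increasing order of $P_l$.

Disjoint layers in any other order are also feasible. To see this, process the layers from the top. A user with noise $N_i$ and rate $r_i$ changes the accumulated power from $z$ to $(z+N_i)e^{r_i}-N_i$. If user 1 immediately precedes user 2 and $N_1>N_2$, swapping them lowers the result by $(N_1-N_2)(e^{r_1}-1)(e^{r_2}-1)$. Sorting therefore uses no extra power.

**Columns.** A *job* is an edge with a layer. The following jobs are allowed.

- A MAC job uses $[s,t]\subseteq[0,1+\ln(1+\sum_lP_l)]$, where $s$ and $t$ are multiples of $\epsilon/n$. Its rate is $\min\{t-s,\ln(1+P_le^{-s})\}$.
- For the BC, put $t_0=0$ and $t_{i+1}=\beta t_i+\epsilon$, and call $C_i=[t_i,t_{i+1})$ a *cell*. A job uses at most $\epsilon^{-2}$ consecutive cells below $\max_lc_l+\ln(1/\epsilon)+1$, and its rate must be at least $\epsilon^4c_l$.

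A column is a set of jobs with disjoint layers, at one hub and of one channel type. In Step 1 an edge may occur repeatedly, and each occurrence counts toward its rate and its terminal's load. In Step 5 the edges must be distinct, and ordered by decreasing $q_l$ for a MAC and by increasing $P_l$ for a BC.

Columns are paths in an acyclic graph of polynomial size. Its vertices are the grid points, paired in Step 5 with the last edge used. Rates and terminal loads add along a path, and the hub's load is the flow value. Both programs are thus linear programs of polynomial size, and flow decomposition yields polynomially many columns.

It remains to approximate weighted configurations by columns.

**MAC approximation.** Write a configuration as dominated by a mixture of corner points. For Step 5, use the corner point ordered by decreasing $q_l$, which maximizes $q\cdot r$. Round the layer lengths up to multiples of $\epsilon/n$ and restack them. Each starting point rises by at most $\epsilon$. A rate $r$ becomes at least $\ln(1+e^{-\epsilon}(e^r-1))\ge e^{-\epsilon}r$.

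**BC approximation.** Consider a configuration of weight $x$. First restrict the layer of each edge $l$ to its *window*
$$\epsilon c_l-1\le h\le c_l+\ln(1/\epsilon),$$
and write the lost rate as $\phi_lc_l$.

Let class $0$ consist of the edges with $c_l<2$, and class $j\ge1$ of those with $2^j\le c_l<2^{j+1}$. In class $j$ we have $g_l(h)/c_l\le2^{-j}\min(1,e^{c_l-h})$. Since the layers are disjoint, the parts below the windows contribute at most $2\epsilon$ to the sum of $\phi_l$ over the class. The parts above contribute at most
$$2^{-j}\int_{\ln(1/\epsilon)}^\infty\min\big(\epsilon,e^{2^{j+1}-h}\big)\,dh\le3\epsilon .$$

Put $J_0=[0,1)$ and $J_j=[2^{j-1},2^j)$. The layer $J_j$ lies in the window of every edge of class $j$ and gives it rate at least $c_l/9$. Indeed, on this layer $g_l\ge c_l/(3e)$ if $j=0$, and $g_l\ge4/9$ otherwise. Add a random configuration of weight $45\epsilon x$ that gives $J_j$ to edge $l$ of class $j$ with probability $\phi_l/(5\epsilon)$. This restores the lost rates and multiplies loads by at most $1+45\epsilon$.

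Next choose $h_i$ uniformly in $\beta C_i$, and give the cell $C_i$ to the edge whose layer contains $h_i$. Each edge gets consecutive cells, and the order is preserved. Every point of $C_i$ is at most $h_i+\epsilon$, so $g_l\ge e^{-\epsilon}g_l(h_i)$ on $C_i$. The intervals $\beta C_i$ partition $[0,\infty)$. Hence each edge retains, in expectation, a fraction $e^{-2\epsilon}$ of its rate.

These jobs are allowed. If $h_i$ is in the window of $l$, then
$$\tfrac12\max(1,\epsilon c_l)\le1+t_i\le1+c_l+\ln(1/\epsilon),\qquad g_l(h_i)\ge\frac{\epsilon c_l}{2(1+c_l)} .$$
Since $|C_i|\ge\epsilon(1+t_i)$, there are $O(\epsilon^{-1}\ln(1/\epsilon))$ such cells. Each has length at least $\epsilon^2(1+c_l)/4$, and so gives rate at least $\epsilon^4c_l$.

Finally, divide all weights by $1+45\epsilon$. If an edge now exceeds its original rate, delete it from a suitable fraction of its columns. This restores the constraint $\mu\le\rho c$. ∎

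## APPENDIX C: PROOF OF LEMMA 3

We work at one hub and treat its BC and MAC columns separately. The *weight* of a job is that of its column. The constructions add hub loads $\epsilon$ and $21\epsilon$, respectively, and leave terminal loads unchanged.

### A. Broadcast tables

Replace each column by a table of the same weight whose ports are its layers. Each port is ordinary and admits every outgoing edge, at the rate of that layer. For each $k\le\epsilon^{-2}$ and each of the $k$ offsets, add a table of weight $\epsilon^5$ whose ports are successive blocks of $k$ cells. The added weight is at most $\epsilon$.

Let $m_I\ge\epsilon^5$ be the total weight of the tables containing layer $I$, and let $x_{l,I}$ be the total weight of the job $(l,I)$. Port $I$ offers $x_{l,I}/m_I$ to $l$. Its offers sum to at most one, and all rates and terminal loads are preserved.

Every job of $l$ has rate at least $\epsilon^4c_l$, so $\sum_Ix_{l,I}\le\rho\epsilon^{-4}$. A table therefore offers $l$ at most $\rho\epsilon^{-9}\le\epsilon^3$.

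### B. Multiple access tables

Shorten each layer from the top until its length equals its rate $r$. It then lies below the job's deadline $D=D_l(r)$. The function $D_l$ is decreasing and $D_l(c_l)=c_l$, so $D\ge c_l\ge r$. We also use
$$D_l(r/m)\ge D_l(r)-\ln(1/m)\qquad(0<m\le1). \tag{2}$$

Put $\eta=\epsilon^8$. A job is *large* if $r\ge\eta D$. Otherwise it is *shallow* if $D<1/\epsilon$, and *deep* if $D\ge1/\epsilon$. A large job has $r\ge\eta c_l$. A shallow job has $r\ge1-e^{-r}=P_le^{-D}\ge c_le^{-1/\epsilon}$. Consequently,
$$\text{the large and shallow jobs of an edge have total weight at most }\rho e^{1/\epsilon}. \tag{3}$$

**Ports and bins.** Each port has a size $a$ and a deadline. It admits $l$, at rate $a/(1+3\epsilon)$, if this deadline is at most $D_l(a)$. Stacking the layers in order of deadline shows that the ports form a table provided that
$$\text{the ports with deadline at most }t\text{ have total size at most }(1+3\epsilon)t,\quad\text{for all }t. \tag{4}$$

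We make one table of the same weight for each column, and add some padding tables. Ports are grouped into *bins*. A bin $B$ has a deadline $D_B$ and, in each table, a volume $W_B\ge0$. Let $w_B$ be the weighted sum of these volumes.

A bin also holds *items*. An item has an edge $l$, a weight, and a size $a$ that is an integer power of $\beta$. We will ensure that $D_B\le D_l(a)$, and that weight times size, summed over the items of $B$, is at most $w_B$.

Suppose that the items of size $a$ in $B$ have total weight $X>0$. A table with $W_B>0$ receives $\lceil XW_B/w_B\rceil$ ports of size $a$ and deadline $D_B$. Bins for deep jobs receive $\epsilon^{-2}$ more. An item of weight $x$ is offered $xW_B/w_B$, divided equally among the ports of its size. Thus each port offers at most one, and the weighted offers to an item sum to $x$.

**Large and shallow jobs.** Round $r$ and $D$ down to powers $a$ and $\hat D$ of $\beta$. Each job becomes an item of size $a$ with unchanged weight. Use one bin for the large jobs with each pair $(a,\hat D)$, and one for the shallow jobs with each $\hat D$. These bins have deadline $\hat D$ and ordinary ports.

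In a column's table, $W_B$ is the total rounded size of the column's jobs in $B$. Their layers are disjoint and lie below $\beta\hat D$, so $W_B\le\beta\hat D$.

There are at most $\epsilon^{-2}$ bins per deadline, and we number them. For each $i\le\epsilon^{-2}$ and each residue of $\log_\beta\hat D$ modulo $\epsilon^{-2}$, add a padding table of weight $\epsilon^5$. It contains the $i$-th bin of every deadline with that residue, with volume $a$ for a large bin and $\hat D$ for a shallow bin. The added weight is at most $\epsilon$.

Now $w_B\ge\epsilon^5\eta\hat D/\beta$, so $W_B/w_B\le\beta^2\epsilon^{-13}$ in every table. By (3), a table offers an edge at most $\beta^2\epsilon^{-13}\rho e^{1/\epsilon}\le\epsilon^3$. This proves (P1).

**Deep jobs.** For $T=1/\epsilon,2/\epsilon,4/\epsilon,\dots$, let group $T$ consist of the deep jobs with $T\le D<2T$. Put $\Delta=\epsilon T\ge1$. A nonempty group has the following bins, all with reserved ports.

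- For $1\le k\le2/\epsilon$, bin $k$ has deadline $k\Delta$ and maximum volume $V_k=\Delta$. Its volume in a column's table is the length of $[(k-1)\Delta,k\Delta]$ covered by the group's layers.
- Bin $0$ has deadline $T/2$ and maximum volume $V_0=T/4$. A single padding table of weight $20\epsilon$ contains bin $0$ of every group at full volume. Thus $w_0=5\Delta$.

Put $m_B=w_B/V_B\le1$. Call $B$ *usable at $t$* if $m_B\ge\epsilon$ and $D_B+\ln(1/m_B)\le t$. Bin $0$ is usable at every $t\ge T$. We claim that, for $T\le t<2T$,
$$\sum_{\text{jobs of the group with }D\le t}xr\ \le\sum_{B\text{ usable at }t}w_B , \tag{5}$$
where $x$ is the job's weight.

The left side is at most the sum of $w_k$ over $k\ge1$ with $(k-1)\Delta<t$. We bound the unusable bins in this sum. Those with $m_k<\epsilon$ contribute at most $2\Delta$. At most two bins have $(k+1)\Delta>t$, and they contribute at most $2\Delta$. The rest have $m_k<e^{k\Delta-t}$, and contribute at most $\int_{-\infty}^te^{h-t}dh=1\le\Delta$. Bin $0$ makes up the total of $5\Delta$, which proves (5).

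The usable sets grow with $t$. By (5), we can process the jobs in order of deadline and split each weight as $x=\sum_Bx_B$, over bins usable at the job's deadline, so that $\sum_{\text{jobs}}x_Br\le w_B$ for every bin.

Turn each part into an item of weight $x_Bm_B$ and size $r/m_B$, rounded down to a power of $\beta$. The volume requirement holds, and (2) gives the deadline requirement. The item's offer in any table is $x_BW_B/V_B\le x_B$, and it is divided among at least $\epsilon^{-2}$ ports. So (P2) holds when $b_l$ is the total weight of the deep jobs of $l$.

**Verification of (4).** In every table, the bins with deadline at most $t$ have total volume at most $(1+2\epsilon)t$. For a column's table, these volumes are accounted for by disjoint parts of $[0,\beta t]$. For the two kinds of padding table, they form geometric sums bounded by $t/(1-\epsilon)$ and $t$.

We next bound the excess of port sizes over volumes. A large bin has no excess, since $W_B/a$ is an integer. Distinct powers of $\beta$ that are at most $s$ sum to at most $2s/\epsilon$. A shallow bin therefore has excess at most $2\beta\eta\hat D/\epsilon$, and these sum to at most $4\beta\eta t/\epsilon^2$ over $\hat D\le t$.

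Items of group $T$ have size at most $2\eta T/\epsilon$, so each of its bins has excess at most $8\eta T\epsilon^{-4}$. The group has at most $3/\epsilon$ bins, all with deadline at least $\epsilon T$. Summing over $T\le t/\epsilon$ gives at most $48\eta\epsilon^{-6}t$. The total excess is at most $\epsilon t$, and (4) follows.

Each job retains at least a fraction $1/(\beta(1+3\epsilon))$ of its weighted rate. Terminal loads are unchanged, and the numbers of tables and ports are polynomial. ∎

## APPENDIX D: PROOF OF THEOREM 3

Let $H$ be a 7-regular graph on $N$ vertices, which we call *sites*. Put $m=\lceil\delta^{-2}\rceil$ and $R=\ln(1+7m)\le3\ln(1/\delta)$. For each edge of $H$, create $m$ transmitters, each with an edge into both its sites. Give each site edges to $m$ private receivers.

Let $\lambda^*$ equal $R/(21m)$ on edges entering sites and $2\ln2/(3m)$ on edges leaving them. This vector is $\delta$-light. It lies in $\mathcal N$, because each site can receive from all its transmitters with weight $1/3$ and broadcast with weight $2/3$. If $H$ is 3-colorable, then $\lambda^*\in\Lambda$: the color classes take turns receiving while the other sites broadcast.

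Let $U_v$ and $O_v$ be the total incoming and outgoing rates of site $v$. Define
$$F(r)=\sum_v\Big(\frac{U_v}{R}+w\,\frac{O_v}{\ln2}\Big),\qquad w=1-\frac1{16R}.$$
Then $F(\lambda^*)=wN+N/(48R)$, which lies between $N/3$ and $N$.

In a schedule, $U_v$ or $O_v$ is zero, so each term is at most one. A term exceeds $w$ only if $U_v>R-1/16$. This requires more than $6.5m$ active incoming edges, because $\ln\frac{1+7m}{1+6.5m}\ge\ln\frac{16}{15}>\frac1{16}$. Two adjacent sites with this property would be hubs sharing a terminal. Hence $F(r)\le wN+\alpha(H)/(16R)$, where $\alpha$ is the independence number. If $\alpha(H)\le(1/3-a)N$, it follows that
$$F(r)\le\Big(1-\frac a{16R}\Big)F(\lambda^*)\quad\text{for all }r\in\Lambda. \tag{6}$$

Put $\lambda=(1-a/(32R))\lambda^*$ and $c=a/96$. Taking $H=K_8$ and any fixed $a\le5/24$ proves (i).

For (ii), we use the following result [23]. For some $a_0>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a fraction $a_0$ of the edges monochromatic.

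Given such a graph on $N_0$ vertices, let $H$ be its Cartesian product with a triangle. In the first case $H$ is 3-colorable. An independent set of size $N_0-j$ in $H$ properly colors all but $j$ vertices of the original graph, and so yields a coloring with at most $5j$ monochromatic edges. In the second case, therefore, $\alpha(H)\le(1/3-a_0/6)N$. Take $a=\min(5/24,a_0/6)$.

Simulate the supposed scheduler with deterministic arrivals at rate $\lambda$; a sufficiently close rational approximation from below works equally well. In the first case, the expected average backlog is bounded by a fixed polynomial. In the second, (6) gives
$$\sum_lQ_l(t)/c_l\ge F(Q(t))\ge\frac{aNt}{96R}$$
on every sample path. By Markov's inequality, polynomially many slots distinguish the two cases with one-sided error. Thus RP = NP. ∎

## APPENDIX E: PROOFS OF LEMMA 4 AND THEOREM 4

*Proof of Lemma 4:* Fix matrices witnessing (1) for each configuration $t$, padded to size $M\times M$. For user $i$, write $A_i(t)$ for its matrix and $r_i(t)$ for its rate. Put $\phi_i(t)=\ln\det(I+A_i(t))\ge r_i(t)$. For $X\succeq I$, put $\psi_X(A)=\ln\det(I+X^{-1}A)\ge0$. Let
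$$\theta=\frac\epsilon{4d},\qquad\gamma=\frac1{4N^d(d^2+d2^d)},\qquad R=2\binom{2M}{M},\qquad C_0=\frac{3\ln R}\theta .$$

We repeatedly pass to sublists, each time keeping a positive fraction that depends only on $d,M,\epsilon,N$. First use the pigeonhole principle to make each ratio $r_i/\phi_i$, and for a BC each power $\operatorname{tr}K_i$, vary by at most $\theta$ over the list. Then apply the following moves for as long as possible.

1. Suppose position $i$ is not yet *settled*, and at least a fraction $\gamma$ of the list has $\phi_i$ in some interval $[x,x/\theta^2]$. Pass to a sublist on which $\phi_i\in[\phi_i^0,(1+\theta)\phi_i^0]$, and declare $i$ settled. If $\phi_i^0\le C_0$, the matrices $A_i/\phi_i^0$ lie in a fixed bounded set. In that case, also make the $A_i$ differ by at most $\theta\phi_i^0$ in trace norm.
2. Suppose $i$ is settled with $\phi_i^0>C_0$. If, for some $X\succeq I$, at least a fraction $\gamma$ of the list has $\psi_X(A_i)$ more than $\theta\phi_i^0$ below its maximum over the list, pass to that sublist.

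*The number of moves is bounded.* Let $v(A)\in\mathbb R^R$ list the real and imaginary parts of all minors of $A$, including the empty one. By the Cauchy–Binet formula, $\det(I+X^{-1}A)=\ell_X(v(A))$ for a linear functional $\ell_X$. Its norm is at most $\sqrt R$, because the minors of $X^{-1}$ have modulus at most one.

For a position $i$ as in Move 2, let $\mathcal B$ be the convex hull of the unit ball and the points $\pm v(A_i(t))$ of the current list. Minors of $A$ are bounded by $\det(I+A)$, so $\mathcal B$ lies in the ball of radius $\sqrt Re^{2\phi_i^0}\le e^{3\phi_i^0}$.

Let $h$ be the maximum of $\ell_X(v(A_i))$ before Move 2. The retained values lie in $[1,he^{-\theta\phi_i^0}]$. The new body is therefore inside the slab $|\ell_X|\le\tau h$, where $\tau=\sqrt Re^{-\theta\phi_i^0}$. This slab contains at most a fraction $R\tau$ of the volume of $\mathcal B$. Indeed, the central section of a symmetric convex body is its largest parallel section, and $\mathcal B$ contains the double cone over that section with apexes at $\ell_X=\pm h$.

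Since $R\tau\le e^{-\theta\phi_i^0/2}$, Move 2 occurs at most $6R/\theta$ times for each position. Move 1 occurs at most once for each.

*Most exchanges are feasible.* Fix $t_0$ in the final list, and draw $t_1,\dots,t_k$ from it independently and uniformly. If $i$ is unsettled and $j\ne i$, then $\phi_i(t_i)/\phi_j(t_j)\notin[\theta,1/\theta]$, except with probability $\gamma$.

For a set $S_0$ of settled positions, replace $A_i(t_0)$ by $A_i(t_i)$ one position at a time. Each replacement changes $f(S_0)$ by $\psi_X(A_i(t_i))-\psi_X(A_i(t_0))$, where $X$ is independent of $t_i$. It lowers $f(S_0)$ by at most $\theta\phi_i^0$, except with probability $\gamma$. For $\phi_i^0>C_0$ this holds because Move 2 is unavailable. Otherwise it holds because $\psi_X$ is 1-Lipschitz in trace norm.

These exceptional events, over all pairs and all sets $S_0$, have total probability at most $(d^2+d2^d)\gamma$. Suppose none occurs. Let $f$ refer to the exchanged configuration, fix $S$, and put $\Phi=\max_{i\in S}\phi_i(t_i)\le f(S)$.

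If an unsettled position attains $\Phi$, the rates in $S$ sum to at most $(1+d\theta)\Phi$. Otherwise, the unsettled positions contribute at most $d\theta\Phi$. For the set $S_0$ of settled positions in $S$, we have $r_i(t_i)\le r_i(t_0)+2\theta\Phi$ and $\sum_{S_0}r_i(t_0)\le f(S_0)+d\theta\Phi$. In both cases,
$$\sum_{i\in S}r_i(t_i)\le(1+4d\theta)f(S)=(1+\epsilon)f(S).$$
For a BC the total power is at most $1+\epsilon$. Dividing the matrices by $1+\epsilon$ restores the power constraint and, by concavity, reduces $f$ by at most that factor. So the rates divided by $(1+\epsilon)^2$ are feasible.

Finally, draw $N$ members of the final list independently. With probability at least $3/4$, all of the at most $N^d$ exchanges succeed. If $K_0$ is large enough, the members are also distinct with probability at least $1/2$. ∎

*Proof of Theorem 4:* The columns are now the configurations whose rates are positive multiples of $\epsilon c_l/d$. There are polynomially many candidates, and each is tested by a convex program. Rounding the rates of a configuration of weight $x$ down to this grid loses at most $\epsilon c_l/d$ per edge. Point-to-point columns of weight at most $\epsilon x/d$ each restore the loss. Loads grow by a factor of at most $1+\epsilon$, so Lemma 2 holds in this model.

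It remains to replace Lemma 3. Put $L=\epsilon^{-3}$, take $K_0$ from Lemma 4 with $N=dL$, and let $K=\lceil d^2LK_0/\epsilon\rceil$. All ports will be ordinary. To *isolate* a job of weight $x$, give it a one-port table of weight $Lx$ with offer $1/L$. This preserves its rate and terminal load.

Fix a hub, a channel type and $k\le d$. Let $y$ be the total weight of the corresponding columns with $k$ edges. If $y<\epsilon/(d^2L)$, isolate all their jobs. The resulting tables have total weight at most $\epsilon/d$.

Otherwise, draw $K$ of these columns independently in proportion to weight, and give each draw weight $y/K$. By Lemma 4 and exhaustive search, remove batches of $kL$ draws with the exchange property until fewer than $K_0$ remain. Isolate the jobs of the remaining draws, which adds hub load at most $\epsilon/d$.

Divide each batch into $k$ groups of size $L$. For each cyclic shift $j$, form a table of weight $Ly/K$ with $k$ ports. Port $i$ offers $1/L$ to user $i$ of each draw in group $i+j \pmod k$, at its rate divided by $(1+\epsilon)^2$. The exchange property makes this a table. The batch's hub load and each job's terminal load are preserved.

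To obtain (P1), cancel every job whose edge occurs in another draw. The columns containing a given edge have weight at most $\rho d/\epsilon$. A drawn job is therefore canceled with conditional probability at most $K\rho d/(\epsilon y)$. This is at most $\epsilon$ if $\delta=\rho/3$ is small enough in terms of $d,M,\epsilon$.

The plan is the average of these constructions over all outcomes of the draws. It has polynomial size because $K$ is constant. Its loads are at most $1+2\epsilon$, and its rate is at least $(1-\epsilon)(1+\epsilon)^{-2}\mu$. Lemma 1 and the arguments of Appendix A now give both assertions. ∎

## REFERENCES

[1] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, 1992.

[2] B. Hajek and G. Sasaki, "Link scheduling in polynomial time," *IEEE Trans. Inf. Theory*, 1988.

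[3] X. Lin and N. B. Shroff, "The impact of imperfect scheduling on cross-layer congestion control in wireless networks," *IEEE/ACM Trans. Netw.*, 2006.

[4] A. Dimakis and J. Walrand, "Sufficient conditions for stability of longest-queue-first scheduling: Second-order properties using fluid limits," *Adv. Appl. Probab.*, 2006.

[5] C. Joo, X. Lin and N. B. Shroff, "Understanding the capacity region of the greedy maximal scheduling algorithm in multihop wireless networks," *IEEE/ACM Trans. Netw.*, 2009.

[6] A. Sridharan, C. E. Koksal and E. Uysal-Biyikoglu, "A greedy link scheduler for wireless networks with Gaussian multiple-access and broadcast channels," *IEEE/ACM Trans. Netw.*, 2012; arXiv:1002.3229.

[7] L. Tassiulas, "Linear complexity algorithms for maximum throughput in radio networks and input queued switches," *Proc. IEEE INFOCOM*, 1998.

[8] D. Shah, D. Tse and J. Tsitsiklis, "Hardness of low delay network scheduling," *IEEE Trans. Inf. Theory*, 2011.

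[9] J. Edmonds, "Maximum matching and a polyhedron with 0,1-vertices," *J. Res. Nat. Bur. Standards B*, 1965.

[10] N. Pippenger and J. Spencer, "Asymptotic behavior of the chromatic index for hypergraphs," *J. Combin. Theory A*, 1989.

[11] J. Kahn, "A linear programming perspective on the Frankl–Rödl–Pippenger theorem," *Random Struct. Algorithms*, 1996.

[12] U. Feige, "On maximizing welfare when utility functions are subadditive," *SIAM J. Comput.*, 2009.

[13] D. Bethanabhotla, O. Bursalioglu, H. Papadopoulos and G. Caire, "Optimal user-cell association for massive MIMO wireless networks," arXiv:1407.6731.

[14] K. Shen and W. Yu, "Fractional programming for communication systems, Part II: Uplink scheduling via matching," arXiv:1802.10197.

[15] D. Tse and S. Hanly, "Multiaccess fading channels, Part I," *IEEE Trans. Inf. Theory*, 1998.

[16] D. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem," *Math. Program.*, 1993.

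[17] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships," *J. ACM*, 2002.

[18] T. Cover and J. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[19] S. Vishwanath, N. Jindal and A. Goldsmith, "Duality, achievable rates, and sum-rate capacity of Gaussian MIMO broadcast channels," *IEEE Trans. Inf. Theory*, 2003.

[20] H. Weingarten, Y. Steinberg and S. Shamai, "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. Inf. Theory*, 2006.

[21] L. Lovász, "Flats in matroids and geometric graphs," in *Combinatorial Surveys*, Academic Press, 1977.

[22] M. Malliaris and S. Shelah, "Regularity lemmas for stable graphs," *Trans. Amer. Math. Soc.*, 2014.

[23] U. Feige, M. Halldórsson, G. Kortsarz and A. Srinivasan, "Approximating the domatic number," *SIAM J. Comput.*, 2002.
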